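# The Smoothness Inferred from Simplicial Means of Whittle-Matérn Fields over Well-Centered Triangulations: A Sharp Ceiling at 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Exterior Calculus (DEC) turns the family of SPDEs
$$(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W$$
over a closed $m$-manifold into a family of Gaussian models for the vertex values, or the simplicial means, of $u$. We ask which smoothness $\nu=\alpha-m/2$ these models report when fitted by maximum likelihood to exact measurements of $u$. Over quasi-uniform, uniformly well-centered meshes of size $h\to0$ we show that (i) vertex values give the true $\nu$ whenever $\nu\le2$; (ii) on a surface of nonzero Euler characteristic, simplicial means give $\min\{\nu,\log\rho_h/\log h\}$, where $\rho_h$ is the root-mean-square distance from barycenter to circumcenter; (iii) on such a surface $\rho_h\ge ch^{3/2}$ for every mesh sequence, and this order is attained on every orientable surface. So no such mesh of the sphere lets the model infer a smoothness above $3/2$ from simplicial means, and a search over integer orders returns $\alpha=2$ whenever the truth is $\alpha\ge3$. The same ceiling holds on every non-flat surface if the mesh is sufficiently volume-concentrated.

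## 1 Introduction

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$, with Laplace-Beltrami operator $\Delta\ge0$ and white noise $\mathcal W$. The Whittle-Matérn field solves
$$(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W,\qquad \kappa>0,\quad \nu:=\alpha-m/2>0. \tag{1.1}$$
Almost surely $u\in C^r$ for all $r<\nu$. Indeed, for each such $r$ the field $(\kappa^2+\Delta)^{r/2}u$ has bounded variance, so it lies in every $L^q$, $q<\infty$, and Sobolev embedding applies.

Finite elements turn (1.1) into a Gauss Markov Random Field [14]. Nambirajan [15] uses DEC [10] instead; see also [7], and [8, 16] for the convergence of DEC. His scheme models two measurements of $u$: its values at the vertices and its means over the top simplices. One discrete Laplacian serves all $\alpha,\kappa$. He therefore proposes that the parameters be inferred from the measurements, and regards the two measurements as equally well approximated.

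### 1.1 On Inferring from Measurement

We ask what this inference returns. The existing theory is encouraging. Following [3, 12], Korte-Stapff, Karvonen and Moulines [13] proved that the maximum likelihood smoothness is consistent for quasi-uniform point data on closed manifolds. They allow a wrong range, a wrong amplitude and even a wrong kernel, provided the kernels generate the Sobolev scale. Their theorem does not cover mesh-dependent models. Convergence of DEC does not settle the question either, since the likelihood is dominated by modes at the scale of the mesh.

### 1.2 Mesh-Shape over Mesh-Size

The mean of a smooth function over a simplex $T$ is, to second order, its value at the barycenter $b_T$. DEC treats that number as a value at the circumcenter $c_T$. With $n$ the number of $m$-simplices, put
$$v_T=b_T-c_T,\qquad \rho_h=\Big(\frac1n\sum_T|v_T|^2\Big)^{1/2},\qquad \nu_h=\frac{\log\rho_h}{\log h}. \tag{1.2}$$
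Droniou and Nataraj [6] use local cancellation of these offsets to prove superconvergence of finite volumes. For inference, cancellation is harmful. It makes the offsets oscillate, and the likelihood reads the oscillation as roughness of $u$.

A triangle has $v_T=0$ exactly when it is equilateral, so we must also ask how nearly equilateral a mesh can be in mean square. The corresponding question for the extreme angles was treated in [4]. For mean squares, Euler's formula alone forces only finitely many bad triangles, which gives $\rho_h\ge ch^2$. The true order is $h^{3/2}$, the cost of about $\sqrt n$ bad triangles. This agrees with the grain boundaries predicted for spherical crystals by elasticity theory [2].

### 1.3 Contribution

1. We identify the inferred smoothness as $\min\{\nu,\nu_h\}$. This holds on surfaces when $\rho_h/h^2\to\infty$, and in every dimension when $\rho_h\ge ch$ (Theorem 1).
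2. We prove that topology, or curvature together with volume-concentration, forces $\rho_h\ge ch^{3/2}$ (Theorem 2).
3. We construct meshes realizing every ceiling in $[1,3/2]$ (Theorem 3).
4. We deduce that on the sphere, the setting of the experiment in [15], vertex values recover a strictly larger range of $\nu$ than simplicial means on every admissible mesh sequence. The covariance error for the means is at least of order $h^{3/2}$, so the order $h^2$ stated for them in [15, Theorem 2] cannot hold (Corollary 1).

### 1.4 Organization of Content

In §2 we reduce the problem to two estimates on the data and state the results. The estimates and Theorem 1 are proved in §3. Theorem 2 and Corollary 1 are proved in §4, and Theorem 3 in §5.

## 2 An Abstract Likelihood Argument

By Nash's theorem we take $\mathcal M\subset\mathbb R^p$. Let $\pi$ be the nearest-point projection onto $\mathcal M$.

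**Assumption 1.** $M_h$, $h\to0$, is a sequence of complexes of flat simplices with vertices on $\mathcal M$, and $\pi:M_h\to\mathcal M$ is a homeomorphism. Every simplex of positive dimension has diameter at most $h$ and contains its circumcenter at distance at least $c_*h$ from its boundary, with $c_*>0$ fixed.

**Notation 1.** Constants in $\lesssim,\asymp,O(\cdot)$ do not depend on $h$, which is always taken small enough. We write $*\sigma$ for the circumcentric dual of a simplex $\sigma$. The two measurements live on two weighted graphs.

| | nodes | mass | edge weight | measurement | Laplacian |
|---|---|---|---|---|---|
| vertex values | vertices $x_i$ | $\lvert *x_i\rvert$ | $\lvert *e\rvert/\lvert e\rvert$, for an edge $e$ | $(Rf)_i=f(x_i)$ | $\Delta_h$ |
| simplicial means | $m$-simplices $T$ | $\lvert T\rvert$ | $\lvert\sigma\rvert/\lvert *\sigma\rvert$, for a common facet $\sigma$ | $(\bar Rf)_T=\frac1{\lvert T\rvert}\int_Tf\circ\pi$ | $\bar\Delta_h$ |

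In either case the Laplacian is $(Ly)_i=\text{mass}_i^{-1}\sum_{j\sim i}\text{weight}_{ij}(y_i-y_j)$. It is self-adjoint for the mass-weighted inner product $\langle\cdot,\cdot\rangle$, whose norm is $\|\cdot\|$. The graph is connected and has bounded degree, $N\asymp h^{-m}$ nodes, masses $\asymp h^m$ and weights $\asymp h^{m-2}$.

Let $(\mu_i,\psi_i)$ be orthonormal eigenpairs of $L$, and let $\Lambda=\log(1/h)$. For a small fixed $c_0\in(0,1]$, let $P$ be the projection onto the modes with $h^2\mu_i\ge c_0$.

The DEC model of order $a$, inverse range $k$ and amplitude $t$ is $t\sum_i(k^2+\mu_i)^{-a/2}\xi_i\psi_i$, with $\xi_i$ independent standard normals. For $t=1$ this is the model of [15], with the volume weights needed for the correct scale made explicit. The data are $y=Ru$ or $y=\bar Ru$, where $u$ solves (1.1). Up to a constant, minus twice the log-likelihood is
$$F(a,k,t)=N\log t^2-a\sum_i\log(k^2+\mu_i)+t^{-2}\|(k^2+L)^{a/2}y\|^2. \tag{2.1}$$
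We minimize $F$, to within $1$, over all $a>0$, all $k>0$, and $t$ in a fixed compact subset of $(0,\infty)$, for example $\{1\}$. The resulting order is $\hat\alpha$, and $\hat\nu=\hat\alpha-m/2$.

**Lemma 2.1.** *We have $\mu_i\lesssim h^{-2}$ and $\sum_i\log(1+\mu_i)\ge2N\Lambda-O(N)$. If $c_0$ is small, then $\operatorname{rank}P\gtrsim N$.*

*Proof.* By min-max, $h^2\mu_i$ is comparable to the $i$-th eigenvalue of the unweighted graph Laplacian. Those eigenvalues are bounded and sum to at least $N$. By the matrix-tree theorem, the product of the nonzero ones is at least $1$. ∎

**Proposition 1.** *Let $\gamma>0$. Suppose that, for every fixed $a\in(m/2,m/2+\gamma)$ and $\varepsilon>0$, with probability tending to one,*
$$\|(1+L)^{a/2}y\|^2\le N, \tag{2.2}$$
$$\|Py\|\ge h^{\gamma+\varepsilon}. \tag{2.3}$$
*Then $\hat\nu\to\gamma$ in probability.*

*Proof.* Put $a_*=m/2+\gamma$ and take $0<\varepsilon<\gamma/2$. Since $\|y\|\to\|u\|_{L^2}>0$ almost surely, we may also assume $\|y\|\ge h^\varepsilon$. Lemma 2.1 and (2.2) give
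$$F(a_*-\varepsilon,1,t)\le-2(a_*-\varepsilon)N\Lambda+O(N). \tag{2.4}$$

Suppose $k\ge1/h$. Then $k^2+\mu_i\le k^{2(1+\delta)}$ with $\delta=O(1/\Lambda)$. Set $X=k^{2a}$ and minimize over $X>0$ to get
$$F\ge-O(N)-(1+\delta)N\log X+cXh^{2\varepsilon}\ge-(m+2\varepsilon+o(1))N\Lambda. \tag{2.5}$$

Suppose $k\le1/h$, so that $\log(k^2+\mu_i)\le2\Lambda+O(1)$. For $a\le a_1:=a_*+2\varepsilon$ we drop the last term of (2.1):
$$F\ge-(2a+o(1))N\Lambda. \tag{2.6}$$
For $a\ge a_1$ we use (2.3) and $(c_0h^{-2})^{a-a_1}\ge a/a_1$:
$$F\ge-O(N)-3aN\Lambda+c(c_0h^{-2})^ah^{2\gamma+2\varepsilon}\ge aN(c'h^{-2\varepsilon}-4\Lambda)\ge0. \tag{2.7}$$

Since $2(a_*-\varepsilon)>m+2\varepsilon$, comparison with (2.4) leaves only $|\hat\alpha-a_*|\le2\varepsilon$. ∎

We can now state the results. Assumption 1 is in force throughout.

**Theorem 1 (Inferred Smoothness).**

*(a) In every dimension, $\hat\nu\to\nu$ in probability for vertex values if $\nu\le2$, and for simplicial means if $\nu\le1$.*

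*(b) Suppose that $\rho_h\gtrsim h$, or that $m=2$ and $\rho_h/h^2\to\infty$. Then, for simplicial means and every $\nu>0$,*
$$\hat\nu-\min\{\nu,\nu_h\}\to0\quad\text{in probability.}$$

As in [15], the volume deviation $s_h$ is defined by $s_h^2=\frac1n\sum_T\big(n|T|/|M_h|-1\big)^2$. For a surface with $\chi(\mathcal M)\ne0$, put $s_*=\infty$. If $\chi(\mathcal M)=0$, there is a function $A>0$, unique up to a constant factor, for which $g/A$ is flat. In that case put
$$s_*^2=\frac{\int A\cdot\int A^{-1}}{\operatorname{vol}(\mathcal M)^2}-1 .$$
By Cauchy-Schwarz, $s_*>0$ unless $\mathcal M$ is flat.

**Theorem 2 (Universal Ceiling).** *Let $m=2$ and $\limsup s_h<s_*$, which is automatic if $\chi(\mathcal M)\ne0$. Then $\rho_h\gtrsim h^{3/2}$.*

**Theorem 3 (Sharpness).** *For every orientable closed surface and every $\gamma\in[1,3/2]$, there are meshes satisfying Assumption 1 with $\rho_h\asymp h^\gamma$.*

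**Corollary 1.** *Under the hypotheses of Theorem 2, the following hold for simplicial means.*

*(a) $\hat\nu\le3/2+o(1)$ in probability, whatever the true $\nu$.*

*(b) If $\alpha>2$ and (2.1) is minimized over positive integers $a$, then $\hat\alpha=2$ with probability tending to one.*

*(c) Some entry of the covariance matrix of $\bar Ru$ differs by at least $ch^{3/2}$ from that of the DEC model with the true parameters.*

**Remark 1.** The information is present in the data. The laws of (1.1) for two different orders are mutually singular, and the piecewise constant function with values $\bar Ru$ converges to $u$. So the total variation distance between the two laws of $\bar Ru$ tends to one. The ceiling comes from the model.

## 3 Tools from Discrete Exterior Calculus

### 3.1 Inscribed Complexes

We use the standard geometry of shape-regular inscribed meshes. On $M_h$ we have $|\pi(x)-x|\lesssim h^2$. Each $m$-simplex makes an angle $O(h)$ with the tangent spaces at its vertices. The map $\pi$ has Jacobian $1+O(h^2)$ and is uniformly bi-Lipschitz for the path metrics. If $T,T'$ share a facet $\sigma$, their outward unit conormals satisfy
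$$|\mathbf n_{T,\sigma}+\mathbf n_{T',\sigma}|\lesssim h. \tag{3.1}$$

Operators act on $\mathbb R^p$-valued cochains componentwise. We write $\mathbf x=(x_i)$, $\mathbf b=(b_T)$, $\mathbf c=(c_T)$ and $\mathbf v=(v_T)$, so that $\|\mathbf v\|\asymp\rho_h$.

### 3.2 Consistency

**Lemma 3.1.** *The entries of $\Delta_h\mathbf x$ and $\bar\Delta_h\mathbf c$ are $O(1)$.*

*Proof.* The circumcenters of $T$ and $T'$ lie on the conormals through the circumcenter of their common facet $\sigma$. By (3.1), $c_{T'}-c_T=|{*\sigma}|(\mathbf n_{T,\sigma}+O(h))$. Since $\sum_\sigma|\sigma|\mathbf n_{T,\sigma}=0$, we get $|T|(\bar\Delta_h\mathbf c)_T=O(h^m)$.

For a vertex, the area-weighted normals of each polytope $*x_i\cap T$ sum to zero. Adding over $T\ni x_i$ gives
$$\sum_{e=ij}|{*e}|\frac{x_j-x_i}{|e|}=-\sum_{\sigma\ni x_i}|{*x_i}\cap\sigma|\,(\mathbf n_{T,\sigma}+\mathbf n_{T',\sigma})=O(h^m).\qquad∎$$

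**Lemma 3.2.** *Let $\|f\|_{C^r}\le1$. If $0<r\le1$, then either measurement $y$ of $f$ satisfies $\|L^{1/2}y\|\lesssim h^{r-1}$. If $1<r<2$, then*
$$\|\Delta_hRf\|\lesssim h^{r-2},\qquad\|\bar\Delta_h\bar Rf\|\lesssim h^{r-2}+\rho_hh^{-2}.$$

*Proof.* For $r\le1$, measurements at adjacent nodes differ by $O(h^r)$, which gives the first bound. For $r>1$, expand $f\circ\pi$ to first order about $b_T$, on $T$ and its neighbours:
$$(\bar\Delta_h\bar Rf)_T=\nabla(f\circ\pi)(b_T)\cdot(\bar\Delta_h\mathbf b)_T+O(h^{r-2}).$$
Here $\|\bar\Delta_h\mathbf b\|\le\|\bar\Delta_h\mathbf c\|+\|\bar\Delta_h\mathbf v\|\lesssim1+\rho_hh^{-2}$. For vertex values, replace $\mathbf b$ by $\mathbf x$. ∎

### 3.3 Oscillation of the Offsets

An offset field that varied slowly would be invisible to $P$. We now rule this out.

**Definition 1 (Eccentricity and Oscillation).** Put $e_T=|v_T|/h\le1$ and
$$D=\sum_Te_T^2=\frac{n\rho_h^2}{h^2},\qquad J=\sum_{T\sim T'}\frac{|v_T-v_{T'}|^2}{h^2},\qquad n_\varepsilon=\#\{T:e_T>\varepsilon\}.$$

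**Lemma 3.3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that $n_\varepsilon\le C_\varepsilon J$ for all small $h$.*

*Proof.* On $T$ let $w(x)=\frac12(|x-c_T|^2-r_T^2)$, where $r_T$ is the circumradius. This equals $\frac12|x|^2$ minus its affine interpolant, so $w$ is continuous on $M_h$. Also $|w|\le h^2$, and the gradient of $w$ along $T$ is $x-c_T$.

Fix $T_0$ with $e_{T_0}>\varepsilon$, and fix $K\ge1$. Let $\eta(x)=(1-d(x,b_{T_0})/(Kh))_+$, where $d$ is the path metric of $M_h$. Integrate by parts on each simplex and use (3.1):
$$\Big|\sum_T\int_T\eta\,(x-c_T)\Big|\le\int|w||\nabla\eta|+\sum_\sigma\int_\sigma\eta|w|\,|\mathbf n_{T,\sigma}+\mathbf n_{T',\sigma}|\lesssim(Kh)^m\Big(\frac hK+h^2\Big).$$
Moreover $\int_T\eta\,(x-b_T)=O(|T|h/K)$ and $\int\eta\gtrsim(Kh)^m$. So the average of $v_T$ with weights $\int_T\eta$ is $O(h/K+h^2)$. Choose $K=K(\varepsilon)$ so that its length is at most $\varepsilon h/2$ for small $h$.

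Some $T$ meeting the ball $\{\eta>0\}$ then has $|v_T-v_{T_0}|\ge\varepsilon h/2$. This ball is a connected $m$-manifold, so it stays connected when the $(m-2)$-skeleton is removed. Hence $T_0$ and $T$ are joined by a chain of $O(K^m)$ adjacent simplices meeting the ball. One pair in the chain contributes at least $c\varepsilon^2K^{-2m}$ to $J$, and each pair serves $O(K^m)$ simplices $T_0$. ∎

On surfaces we can control the small offsets as well.

**Lemma 3.4.** *If $m=2$, then $D\lesssim1+J$.*

*Proof.* Let $T=ijl$ have side lengths $\ell_{ij},\ell_{il},\ell_{jl}$ and angle $\theta_{T,i}=\pi/3+\omega_{T,i}$ at $i$. Let $\mathbf t_{ij}$ be the unit vector from $x_i$ to $x_j$. Since $c_T$ projects to the midpoint of $ij$,
$$v_T\cdot\mathbf t_{ij}=\frac{\ell_{il}^2-\ell_{jl}^2}{6\ell_{ij}}. \tag{3.2}$$
By shape-regularity, $e_T$ is therefore comparable to the largest difference of side lengths divided by $h$, and also to $\max_i|\omega_{T,i}|$.

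Attach to each corner the bounded number
$$\varphi_{T,i}=\log\frac{\ell_{ij}\ell_{il}}{h\,\ell_{jl}}=\log\frac{\ell_{ij}}h+\frac{3\,v_T\cdot\mathbf t_{ij}}{\ell_{ij}}+O(e_T^2),$$
where the expansion follows from (3.2). If $T,T'$ share the edge $ij$, then
$$|\varphi_{T,i}-\varphi_{T',i}|\lesssim|v_T-v_{T'}|/h+e_T^2+e_{T'}^2.$$
Let $\varphi_i$ be the value at any one corner at $i$. Going around each vertex gives
$$\sum_{T,i}(\varphi_{T,i}-\varphi_i)^2\lesssim J+\sum_Te_T^4. \tag{3.3}$$

By the law of sines, $\varphi_{T,i}+2\log\sin\theta_{T,i}$ does not depend on $i$. Since $\sum_i\omega_{T,i}=0$ and the angles are uniformly acute,
$$-\sum_i\omega_{T,i}\varphi_{T,i}=2\sum_i\omega_{T,i}\big(\log\sin\theta_{T,i}-\log\sin\tfrac\pi3\big)\gtrsim e_T^2. \tag{3.4}$$

Projection onto the tangent plane at $x_i$ changes the angles at $x_i$ by $O(h^2)$, and the projected angles sum to $2\pi$. Thus
$$\sum_{T\ni i}\omega_{T,i}=\tfrac\pi3(6-\deg i)+O(h^2).$$
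In particular, a vertex of degree other than $6$ lies on a triangle with $e_T>\varepsilon_0$, for a fixed $\varepsilon_0>0$. Lemma 3.3 gives
$$\Big|\sum_i\varphi_i\sum_{T\ni i}\omega_{T,i}\Big|\lesssim1+n_{\varepsilon_0}\lesssim1+J. \tag{3.5}$$

Sum (3.4) over $T$ and write $\varphi_{T,i}=\varphi_i+(\varphi_{T,i}-\varphi_i)$. By (3.3), (3.5) and Cauchy-Schwarz, $D\lesssim1+J+D^{1/2}(J+\sum e_T^4)^{1/2}$. Hence
$$D\lesssim1+J+\sum_Te_T^4\le1+J+\varepsilon^2D+n_\varepsilon .$$
Choose $\varepsilon$ small enough to absorb $\varepsilon^2D$, and apply Lemma 3.3 again. ∎

**Proposition 2.** *Under the hypotheses of Theorem 1(b), and for $c_0$ small, one of the $p$ coordinate functions $f$ on $\mathcal M$ satisfies $\|P\bar Rf\|\gtrsim\rho_h$. The choice may depend on $h$.*

*Proof.* We first show $J\gtrsim D$. If $\rho_h\gtrsim h$, then $n\lesssim D\le\varepsilon^2n+n_\varepsilon$, and Lemma 3.3 applies with $\varepsilon$ small. If $m=2$ and $\rho_h/h^2\to\infty$, then $D\to\infty$ and Lemma 3.4 applies.

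Now $\langle\mathbf v,\bar\Delta_h\mathbf v\rangle\asymp h^mJ$ and $\|\mathbf v\|^2\asymp h^{m+2}D$. So, for some $c_1>0$,
$$c_1\|\mathbf v\|^2\le h^2\langle\mathbf v,\bar\Delta_h\mathbf v\rangle\le c_0\|\mathbf v\|^2+C\|P\mathbf v\|^2 .$$
Taking $c_0\le c_1/2$ gives $\|P\mathbf v\|\gtrsim\rho_h$. By Lemma 3.1, $\|P\mathbf c\|\lesssim h^2\|\bar\Delta_h\mathbf c\|\lesssim h^2$. Finally, the simplicial means of the coordinate functions are $\mathbf c+\mathbf v+O(h^2)$, and $h^2=o(\rho_h)$. ∎

### 3.4 Proof of Theorem 1

In (a) put $\gamma=\nu$. In (b) it suffices to argue along subsequences on which $\nu_h\to\nu_\infty\in[1,2]$, and we put $\gamma=\min\{\nu,\nu_\infty\}$. We verify the hypotheses of Proposition 1.

*The upper estimate.* Let $a=m/2+\gamma_0$ with $0<\gamma_0<\gamma$. Choose $r\in(\gamma_0,\gamma)$, with $r<1$ if $\gamma_0<1$.

If $\gamma_0<1$, use $a\ge1$ and the first bound of Lemma 3.2. If $\gamma_0\ge1$, use $a\ge2$ and the other two bounds; for means, $r<\nu_\infty$ gives $\rho_h\le h^r$. In both cases $\mu_i\lesssim h^{-2}$ yields, almost surely,
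$$\|(1+L)^{a/2}y\|^2\lesssim h^{2r-2a}\|u\|_{C^r}^2=o(N).$$
This proves (2.2).

*The lower estimate from the field.* Write $\|f\|_\alpha=\|(\kappa^2+\Delta)^{\alpha/2}f\|_{L^2}$. For any cochain $z$ and smooth $f\neq0$, Cauchy-Schwarz in the eigenbasis of $\Delta$ gives
$$\operatorname{Var}\langle z,\bar Ru\rangle\ge\langle z,\bar Rf\rangle^2/\|f\|_\alpha^2, \tag{3.6}$$
and likewise for $R$.

Choose disjointly supported smooth bumps of width $\asymp h$, one per node, each with measurement $1$ at its own node and $0$ at the others. Their combination $f$ with coefficients $z$ has measurement $z$. It satisfies $\|f\|_\alpha\lesssim h^{-\alpha}\|z\|$, by scaling for even integers $\alpha$ and by interpolation in general. So $\operatorname{Var}\langle z,y\rangle\ge c^2h^{2\alpha}\|z\|^2$ for all $z$.

Hence $y$ is distributed as $ch^\alpha\sum\xi_i\psi_i$ plus an independent vector. By Anderson's inequality, that vector cannot increase the probability that $\|Py\|$ lies below a given level. Since $\operatorname{rank}P\gtrsim N$, with probability tending to one
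$$\|Py\|\gtrsim h^\alpha\sqrt N\asymp h^\nu .$$
This is (2.3) when $\gamma=\nu$.

*The lower estimate from the mesh.* In case (b), take $f$ from Proposition 2 and $z=P\bar Rf/\|P\bar Rf\|$. Then $\|Py\|\ge|\langle z,y\rangle|$. By (3.6), $\langle z,y\rangle$ is Gaussian with variance $\gtrsim\rho_h^2$. Therefore
$$\mathbb P\big(\|Py\|\le h^{\varepsilon/2}\rho_h\big)\lesssim h^{\varepsilon/2},$$
which gives (2.3) when $\gamma=\nu_\infty$. ∎

## 4 Universal Ceiling

### 4.1 Sixth Powers of Edges

Regard the sides of a plane triangle as complex numbers with $E_1+E_2+E_3=0$. Cauchy's factorization of $(x+y)^7-x^7-y^7$ reads
$$E_1^7+E_2^7+E_3^7=\tfrac74E_1E_2E_3\,(E_1^2+E_2^2+E_3^2)^2. \tag{4.1}$$
The left side is the contour integral of a function equal to $E_j^6$ on the $j$-th side. The bracket on the right vanishes for equilateral triangles, and it appears squared. So sixth powers of edges satisfy a discrete Cauchy theorem, with an error quadratic in the eccentricity.

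### 4.2 Proof of Theorem 2

Since $D\asymp\rho_h^2/h^4$, the claim is $D\gtrsim1/h$. Suppose instead that $hD\to0$ along a subsequence.

Let $z$ be an isothermal coordinate on a disc, with $g=\lambda^2|dz|^2$. Replace each $T$ by the straight triangle $\tilde T$ of the $z$-plane with the same vertices. Consider the map sending $z(\pi(x))$, for $x\in T$, to the point of $\tilde T$ with the same barycentric coordinates as $x$. It differs from the identity by a map of size $O(h^2)$ and Lipschitz constant $O(h)$. So the $\tilde T$ tile any fixed smaller disc $U$.

Let $E_1,E_2,E_3$ be the counterclockwise sides of $\tilde T$, and put $\tilde e_T=e_T+h$, so that $\sum\tilde e_T^2\lesssim D+1$. The numbers $\lambda|E_j|$ are the side lengths of $T$ up to factors $1+O(h)$. By (3.2), $E_{j+1}=e^{2\pi i/3}E_j+O(h\tilde e_T)$. Thus
$$|E_1^2+E_2^2+E_3^2|\lesssim h^2\tilde e_T,\qquad|E_j^6-E_1^6|\lesssim h^6\tilde e_T. \tag{4.2}$$

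Let $q_h$ be the complex-valued function that is real-affine on each $\tilde T$ and equals $(E_j/h)^6$ at the midpoint of its $j$-th side. It is uniformly bounded. We estimate the two parts of the distribution $\bar\partial q_h$.

*Inside a triangle.* Here $\bar\partial q_h$ is constant. By Stokes' theorem, (4.1) and (4.2),
$$2|\tilde T|\,|\bar\partial q_h|=\Big|\oint_{\partial\tilde T}q_h\,dz\Big|=h^{-6}\Big|\sum_jE_j^7\Big|\lesssim h\,\tilde e_T^2 .$$

*Across an edge.* A sixth power does not depend on the orientation of the edge $e$. So the jump $[q_h]$ is affine on $e$, vanishes at its midpoint, and has mean zero. By (4.2) it is $O(\tilde e_T+\tilde e_{T'})$. We may subtract a constant from a test function $f$ and apply the scaled trace and Poincaré inequalities:
$$\Big|\int_e[q_h]f\,dz\Big|\lesssim(\tilde e_T+\tilde e_{T'})\,h\,\|\nabla f\|_{L^2(\tilde T)} .$$

Summing both parts, for $f\in C_c^\infty(U)$,
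$$\Big|\int q_h\,\bar\partial f\Big|\lesssim h(D+1)\|f\|_{L^\infty}+h(D+1)^{1/2}\|\nabla f\|_{L^2}. \tag{4.3}$$
Since $W^{1,3}_0(U)\subset L^\infty$, this shows $\bar\partial q_h\to0$ in $W^{-1,3/2}(U)$.

Pass to a subsequence with a weak-$*$ limit $q\in L^\infty(U)$. By Weyl's lemma $q$ is holomorphic, and by Rellich's theorem $q_h\to q$ in $W^{-1,3/2}(U)$. For $U'\Subset U$, the interior estimate for the elliptic operator $\bar\partial$ gives
$$\|q_h-q\|_{L^{3/2}(U')}\lesssim\|\bar\partial q_h\|_{W^{-1,3/2}(U)}+\|q_h-q\|_{W^{-1,3/2}(U)}\to0 .$$

Define $A_h$ on all of $\mathcal M$ by $A_h=|T|/h^2$ on $\pi(T)$. Then $A_h\asymp1$. For every point $z\in\tilde T$,
$$(|T|/h^2)^3=(\sqrt3/4)^3\lambda(z)^6|q_h(z)|+O(\tilde e_T).$$
The error tends to zero in $L^2$, and the symmetric difference of $\tilde T$ and $z(\pi(T))$ has area $O(h^3)$. Using a finite atlas and further subsequences, we find $A_h\to A$ in $L^1(\mathcal M)$, where $A\asymp1$ and $A^3=(\sqrt3/4)^3\lambda^6|q|$ in each chart.

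It follows that $q$ has no zeros, that $A$ is smooth, and that
$$g/A=\text{const}\cdot|q|^{-1/3}|dz|^2 .$$
This metric is flat because $\log|q|$ is harmonic. By Gauss-Bonnet, $\chi(\mathcal M)=0$. Moreover
$$s_h^2=\frac{n\sum_T|T|^2}{|M_h|^2}-1\longrightarrow\frac{\int A^{-1}\cdot\int A}{\operatorname{vol}(\mathcal M)^2}-1=s_*^2,$$
which contradicts the hypothesis. ∎

### 4.3 Proof of Corollary 1

Theorem 2 gives $\rho_h/h^2\to\infty$ and $\nu_h\le3/2+o(1)$, so (a) follows from Theorem 1(b).

For (b), we have $u\in C^1$, so Lemma 3.2 gives $\|(1+L)y\|^2\lesssim h^{-2}\|u\|_{C^1}^2$. Hence $F(2,1,t)\le-(4-o(1))N\Lambda$. By §3.4, (2.3) holds with $\gamma=3/2$. Take $\varepsilon=1/4$. Then (2.5) excludes $k\ge1/h$, (2.6) excludes $a=1$, and (2.7) excludes $a\ge3$.

For (c), the two covariance operators are
$$\Sigma=\bar R(\kappa^2+\Delta)^{-\alpha}\bar R^*,\qquad\Sigma_h=(\kappa^2+\bar\Delta_h)^{-\alpha}.$$
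Take $f$ from Proposition 2, and put $f_0=(\kappa^2+\Delta)^\alpha f$ and $z=\bar Rf_0$. Then $\|z\|\lesssim1$ and $\|\bar R^*z-f_0\|_{L^\infty}\lesssim h$. As $\alpha>1$, elliptic regularity shows that $f_1=(\kappa^2+\Delta)^{-\alpha}(\bar R^*z-f_0)$ has $C^1$ norm $O(h)$. By Lemma 3.2,
$$\|P\bar Rf_1\|\lesssim h\|\bar\Delta_h^{1/2}\bar Rf_1\|\lesssim h^2.$$
Since $\Sigma z=\bar Rf+\bar Rf_1$ and $\|P\Sigma_hz\|\lesssim h^{2\alpha}\le h^2$, we get
$$\|(\Sigma-\Sigma_h)z\|\ge\|P\bar Rf\|-O(h^2)\gtrsim h^{3/2}.$$
The operator norm of $\Sigma-\Sigma_h$ is at most $|M_h|$ times the largest entrywise difference of the two covariance matrices. ∎

## 5 Construction and Sharpness

We prove Theorem 3. A conformal image of an equilateral grid is nearly equilateral, but it is not quasi-uniform near cone points. We correct the size by factors of two across rings, using $O(1/h)$ triangles in all.

### 5.1 A Flat Model

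There is a flat surface $S$ with finitely many cone points and a conformal homeomorphism $\Phi:S\to\mathcal M$.

- In genus $0$, let $S$ be the regular icosahedron with unit edges, and use uniformization.
- In genus at least $1$, give $\mathcal M$ the metric $|\Omega|^2$, where $\Omega$ is a holomorphic $1$-form whose zeros are simple. Such a form exists by Bertini's theorem, since the canonical system has no base points.

The cone angles are $2\pi/\beta$, with $\beta=6/5$ in the first case and $\beta=1/2$ in the second. If $\zeta$ is the flat coordinate at a cone point, then $\zeta^\beta$ is a smooth conformal coordinate on $\mathcal M$.

The icosahedron is tiled by equilateral triangles of side $\delta$ whenever $1/\delta\in\mathbb N$. In this case put $S_\delta=S$ and $G_\delta=\mathrm{id}$.

In the second case, fix a geodesic triangulation of $S$ with vertex set $Z$, the cone points (one marked point in genus $1$). Round the periods of $\Omega$ on a basis of $H_1(S,Z;\mathbb Z)$ to the lattice $\delta\mathbb Z[e^{i\pi/3}]$. This changes each side of each triangle by $O(\delta)$. It yields a translation surface $S_\delta$ and a piecewise affine homeomorphism $G_\delta:S_\delta\to S$ with derivative $I+O(\delta)$. All periods of $S_\delta$ lie in the lattice, so $S_\delta$ is tiled by equilateral triangles of side $\delta$, with the cone points among the vertices.

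### 5.2 Grading

At a cone point let $Q(r)$ be the polygon formed by $6/\beta$ equilateral triangles of side $r$. Fix a small $r_0$ and a large $K$, both powers of two, and put
$$r_j=2^{-j/|1-\beta|}r_0,\qquad\delta_j=\delta\,(r_j/r_0)^{1-\beta}.$$
Then $\delta_j=2^j\delta$ for $\beta=6/5$, and $\delta_j=2^{-j}\delta$ for $\beta=1/2$. At each step the ratio $r_j/\delta_j$ is divided by $64$ or by $2$, respectively. Let $\delta\to0$ through values for which $r_{j_*}/\delta_{j_*}=K$ for some $j_*$.

Use the equilateral grid of side $\delta_j$ on $Q(r_j)\setminus Q(r_{j+1})$ for $0\le j<j_*$. Use side $\delta_{j_*}$ on the core $Q(r_{j_*})$, and side $\delta$ outside the polygons $Q(r_0)$.

Along $\partial Q(r_j)$, $1\le j\le j_*$, a coarse grid meets a grid of half its spacing. A coarse triangle has at most one side on this interface. Join the midpoint of that side to the opposite vertex. Then move the midpoint directly away from that vertex by one tenth of the fine spacing.

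The two halves of the coarse triangle now have angles $30^\circ$, $\arctan10$ and $150^\circ-\arctan10$. A fine triangle has at most one moved vertex, so its angles change by at most $2\arcsin\frac1{10}<12^\circ$. All angles therefore lie in $[30^\circ,85^\circ]$. The number of altered triangles is $\lesssim\sum_jr_j/\delta_j\lesssim1/\delta$.

### 5.3 Transfer to the Surface

Map the vertices by $\Phi\circ G_\delta$ and span flat triangles in $\mathbb R^p$. Since $|\Phi'|\asymp|\zeta|^{\beta-1}$ near a cone point, all sides have length $\asymp\delta$. Let $h\asymp\delta$ be the longest.

Outside the polygons $Q(r_0)$ the angles change by $O(\delta)$. In the $j$-th ring they change by $O(\delta_j/r_j+\delta)$. Since $\delta_j/r_j\le1/K$, these triangles remain uniformly acute if $K$ is large.

A triangle of the core lies in a sector of opening $\pi/3$. The map $\zeta\mapsto\zeta^\beta$ multiplies each side vector by the average of $\beta\zeta^{\beta-1}$ along that side. The arguments of these averages lie in an interval of length $|\beta-1|\pi/3\le\pi/6$, so each angle changes by at most $\pi/6$. Equality requires the two sides to lie on the two bounding rays. This occurs only at the cone point, where the new angle is $72^\circ$ or $30^\circ$. Thus the core triangles are acute and keep their orientation. Up to an error $o(1)$ they have finitely many shapes, since $K$ is fixed, so they are uniformly acute.

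The projection $\pi$ maps each flat triangle diffeomorphically onto its image and preserves orientation. The induced map $S_\delta\to\mathcal M$ is therefore a branched covering. It is uniformly close to the homeomorphism $\Phi\circ G_\delta$, so it has degree one and is itself a homeomorphism. Assumption 1 holds.

We now count the contributions to $D$.

- The altered triangles contribute $O(1/h)$.
- The other triangles of the $j$-th ring number $O((r_j/\delta_j)^2)$ and have $e_T\lesssim\delta_j/r_j$. Each of the $O(\log(1/h))$ rings thus contributes $O(1)$.
- The cores and the exterior region contribute $O(1)$.

Hence $D\lesssim1/h$.

Finally, let $\gamma\in[1,3/2]$. Before the transfer, choose $\asymp h^{2\gamma-4}$ pairwise non-adjacent vertices in the exterior region and move each by $\delta/10$. The affected angles stay within $12^\circ$ of $60^\circ$, so the argument above still applies. Each moved vertex adds $\asymp1$ to $D$. Since $h^{2\gamma-4}\ge1/h$, we obtain $D\asymp h^{2\gamma-4}$, that is, $\rho_h\asymp h^\gamma$. ∎

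## 6 Conclusion and Future Work

On an orientable surface of nonzero Euler characteristic, the limiting ceilings for simplicial means are exactly the numbers in $[1,3/2]$. A mesh sequence's ceiling can be computed from (1.2) before any data are seen. Vertex values recover every $\nu\le2$ on the same meshes.

These are asymptotic statements about exponents, and we have run no numerical experiments. Three questions remain open here.

1. We let the amplitude range over a compact set, which includes the model of [15]. With an unrestricted amplitude, Theorem 1 shows that amplitude and order cannot both be consistent above the ceiling, but it does not identify the limit of the order.
2. The meshes of §5 are not volume-concentrated. We do not know whether $3/2$ can be attained on a curved surface with $s_h\to0$.
3. For $m\ge3$ we determine the ceiling only when $\rho_h\gtrsim h$, where it equals $1$. Both Lemma 3.4 and the identity (4.1) are two-dimensional.

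## 7 Credits

The models and the notion of volume-concentration come from [15]. Proposition 1 adapts the balance between log-determinant and quadratic form used in [3, 12, 13]. The function $w$ in Lemma 3.3 is the classical paraboloid lifting of Delaunay theory. The jumps of $\varphi_{T,i}$ in Lemma 3.4 are logarithms of the length cross-ratios of discrete conformal geometry [1].

Sixth powers of edge directions are the hexatic order parameter of [9], and $q_h$ is a Crouzeix-Raviart interpolant [5]. Function theory was applied to exactly equilateral triangulations in [11]. Transporting regular grids conformally to obtain acute meshes goes back at least to [4]. The interface in §5.2 is a perturbed form of standard red-green refinement.
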